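# Second-order quantifier elimination in modal logic: the elementary frame classes over which it always succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validity of a modal formula in a Kripke frame is a monadic second-order condition. Algorithms such as SQEMA remove the second-order quantifiers from many formulae. Over a few special classes of frames, they are known to be removable from all formulae.

We determine all elementary frame classes with this property, for formulae that may contain unquantified propositional parameters. They are the classes in which half-graphs and certain shortest paths have bounded length within each fixed distance of a point. Over such a class, one procedure computes a local first-order equivalent of every formula from the bounds. Over any other elementary class, elimination already fails for an explicit formula with one quantified variable.

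It follows that the converse of Fine's theorem holds hereditarily: if all extensions of a logic by axioms with constants are canonical, then they all define elementary frame classes. We also prove that every locally tabular tense logic is elementary and canonical.

## Introduction

Correspondence theory usually works over the class of all frames and looks for formulae whose validity is a first-order condition [4, 5]. The algorithm SQEMA of Conradie, Goranko and Vakarelov [8] finds many such formulae, including all Sahlqvist and inductive ones, and proves them canonical. By Chagrova's theorem [7], no terminating algorithm finds them all.

At the end of [8], the authors propose adding *theory reasoning*, that is, computing equivalents relative to a class of frames. We ask when relativization removes the obstacle altogether. *Over which classes of frames can the second-order quantifiers be eliminated from every modal formula?*

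SQEMA eliminates some variables while others remain free, and we take the question in that form. A formula $\varphi(\bar p;\bar q)$ has variables $\bar p$, which are quantified, and *parameters* $\bar q$, which may survive as predicates in the first-order equivalent. Ordinary correspondence is the case without parameters. Throughout, the language has finitely many unary modalities.

Some instances are known for formulae without parameters. All such formulae are elementary over frames of bounded branching, and all extensions of the corresponding logics are canonical [3]. Balbiani, Georgiev and Tinchev [1] proved that all formulae are elementary over Euclidean frames. Balbiani and Tinchev [2] ask for further logics with this property.

Our answer is a combinatorial condition, *local tameness* (Definition 1.3). It imposes two kinds of bounds within each fixed distance of a point:

- a bound on the size of half-graphs;
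- for each $k$, a bound on the length of shortest paths in the graphs obtained by restricting the accessibility relations to $k$ rectangles.

Each kind of bound has an associated family of *test formulae* in one variable. These are relatives of Löb's axiom and of Segerberg's induction axiom, the two formulae which [8] proposes to treat by fixed points. They turn out to be the only obstructions.

**Theorem A.** *Let $\mathcal K$ be a class of frames closed under ultraproducts, for instance an elementary class. The following are equivalent.*

1. *Every formula with parameters has a local first-order equivalent over $\mathcal K$.*
2. *Every test formula has a local first-order equivalent over $\mathcal K$.*
3. *$\mathcal K$ is locally tame.*

*The implication from (3) to (1) holds for arbitrary classes, and the equivalents are computable from the tameness bounds.*

By Fine's theorem [10], a complete logic with an elementary class of frames is canonical. A canonical logic, however, need not even be determined by an elementary class [13]. The converse is restored when all extensions of a logic are considered together. Here an *extension* may use finitely many new propositional constants.

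**Theorem B.** *For every normal modal logic $\Lambda$, the following are equivalent.*

1. *Every extension of $\Lambda$ is canonical.*
2. *Every extension of $\Lambda$ is strongly Kripke complete.*
3. *Every extension of $\Lambda$ is Kripke complete, and the class of $\Lambda$-frames is locally tame.*
4. *Every extension of $\Lambda$ is Kripke complete and has an elementary class of frames.*

For three large families of logics, completeness of the extensions need not be assumed.

**Theorem C.** *Let $\Lambda$ be Kripke complete, with a locally tame class of frames. Suppose that $\Lambda$ is locally tabular, or is a unimodal logic containing $\mathbf{K4}$, or is reversive and pretransitive. Then every formula with parameters is locally d-persistent over $\Lambda$. In particular, every extension of $\Lambda$ is canonical.*

The last result involves neither parameters nor tameness. Reversive logics include the tense logics and the logics containing $\mathbf{KB}$.

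**Theorem D.** *Every locally tabular reversive logic is canonical. Its frames form an elementary class, over which every modal formula has a local first-order equivalent.*

The closest analogue of Theorem A concerns full monadic second-order logic. On a hereditary class of finite graphs, that logic collapses to first-order logic exactly when the class has bounded shrub-depth. This is due to Gajarský and Hliněný [11] and Mählmann [16], following Elberfeld, Grohe and Tantau [9]. The modal boundary is different: complements of paths, for example, lie on its tame side.

Our Lemma 4.3 adapts the path argument of Gyárfás [15] and the induction on half-graphs of Ossona de Mendez, Pilipczuk and Siebertz [17]. Their decomposition also excludes complements of paths, which we cannot do. We use a game instead, in the manner of the splitter game of [14], with moves that reflect the semantics of the diamond.

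Section 1 gives the definitions, Section 2 the elimination procedure, and Section 3 some examples. Theorem A is proved in Section 4, and Theorems B–D in Section 5. Section 6 lists what remains open.

## 1. Preliminaries

### 1.1. Syntax, semantics and parameters

The language has finitely many diamonds $\Diamond_a$, and a frame is a structure $F=(W,(R_a)_a)$. Inverse and universal modalities are covered by listing their relations among the $R_a$. For $X\subseteq W$, we write $\Diamond_aX$ for the set of points with an $R_a$-successor in $X$.

Let $B_n(w)$ be the set of points reachable from $w$ in at most $n$ steps. The definable modalities $\Box^{\le n}$ and $\Diamond^{\le n}$ quantify over this set.

**Definition 1.1.** A *local first-order equivalent* of $\varphi(\bar p;\bar q)$ over $\mathcal K$ is a first-order formula $\alpha(x)$, in the symbols $R_a$, $\bar Q$ and equality, with the following property. For all $F\in\mathcal K$, all values $\bar Q$ of the parameters and all $w\in W$,
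$$(F,\bar Q)\models\alpha(w)\iff\varphi\text{ is true at }w\text{ for all values of }\bar p .$$
When the right-hand side holds, $\varphi$ is *valid at $w$*.

All logics are normal. An *extension* of $\Lambda$ is a logic containing $\Lambda$, in a language enlarged by finitely many propositional constants, possibly none. Constants are not open to substitution. A frame interprets them as fixed sets, which in a general frame must be admissible.

A class of frames is *elementary* if it is axiomatized by a set of first-order sentences. A logic is:

- *canonical* if it is valid in the underlying Kripke frame of each of its descriptive frames;
- *strongly Kripke complete* if every consistent set of formulae is satisfiable on one of its Kripke frames;
- *locally tabular* if its finitely generated algebras are finite;
- *reversive* if for each $a$ there is an $a'$ such that it contains $p\to\Box_a\Diamond_{a'}p$ and $p\to\Box_{a'}\Diamond_ap$;
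- *pretransitive* if it contains $\Box^{\le n}p\to\Box^{\le n+1}p$ for some $n$.

Canonicity implies strong completeness, which implies completeness.

A formula is *locally d-persistent over $\Lambda$* if the following holds in every descriptive $\Lambda$-frame with admissible values of the parameters: whenever the formula is true at a point for all admissible values of its variables, it is valid at that point.

We use two standard results.

- **Fine's theorem** ([10]; see [12] for arbitrary similarity types). A Kripke complete logic whose frames form an elementary class is canonical.
- **Segerberg's theorem** (see [6]). The logic of a class of transitive frames with a common finite bound on the length of chains of clusters is locally tabular.

### 1.2. Ladders, boards and tame frames

A *ladder*, or half-graph, of length $m$ consists of points $u_1,\dots,u_m,v_1,\dots,v_m$ such that, for some $a$,
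$$u_iR_av_j\iff i\le j .$$
The $u_i$ are necessarily distinct, and so are the $v_j$.

**Definition 1.2.** A *$k$-board* on $F$ is a list $\mathbf b=(a_e,U_e,V_e)_{1\le e\le k}$, where $a_e$ is a modal index and $U_e,V_e\subseteq W$. We abbreviate $R_{a_e},\Diamond_{a_e},\Box_{a_e}$ to $R_e,\Diamond_e,\Box_e$.

An *$e$-edge* is a pair in $R_e\cap(U_e\times V_e)$. Forgetting the directions and indices of the edges gives a graph on $W$. Components, distances and degrees of $\mathbf b$ refer to this graph. The *span* of $\mathbf b$ is the supremum of its finite distances.

**Definition 1.3.** Let $\ell\ge1$ and $d:\mathbb N\to\mathbb N$. A frame is *$(\ell,d)$-tame* if its ladders have length at most $\ell$ and, for every $k$, its $k$-boards have span at most $d(k)$.

Let $F_{n,w}$ be the frame on $W$ with relations $R_a\cap(B_n(w)\times W)$. A class $\mathcal K$ is *locally tame* if for every $n$ there are $\ell$ and $d$ such that $F_{n,w}$ is $(\ell,d)$-tame for all $F\in\mathcal K$ and all $w$.

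If $F$ is $(\ell,d)$-tame, then so is every $F_{n,w}$.

**Lemma 1.4.** *The $(\ell,d)$-tame frames form an elementary class.*

*Proof.* The condition on ladders is first-order. A $k$-board of span greater than $d(k)$ has a shortest path with exactly $d(k)+1$ edges. This remains a shortest path when all $U_e$ and $V_e$ are cut down to its points. So the existence of such a board is expressed by an existential first-order sentence. ∎

### 1.3. The test formulae

In the following formulae, $p$ is the only variable and all other letters are parameters.

For each $n$ and $a$, the formula $\mathsf{Lad}$ is
$$\Box^{\le n}\big(s\to(\Diamond_a(q_0\wedge p)\leftrightarrow\Diamond_a(q_1\wedge p))\big)\ \to\ \Box^{\le n}\big(s\to\neg\Diamond_a(q_0\wedge p)\big).$$

For each $n$ and each list $a_1,\dots,a_k$, the formula $\mathsf{Ind}$ is
$$\Box^{\le n+1}(q_0\to p)\wedge\Box^{\le n}\iota\ \to\ \Diamond^{\le n+1}(q_1\wedge p),$$
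where
$$\iota=\bigwedge_{e\le k}\Big(s_e\to\big(p\to\Box_e(t_e\to p)\big)\wedge\big(\neg p\to\Box_e(t_e\to\neg p)\big)\Big).$$

These are the *test formulae*. We denote the value of a letter by the corresponding capital. Note that $\Box^{\le n}\iota$ holds at $w$ exactly when $P$ is a union of components of the board $(a_e,B_n(w)\cap S_e,T_e)_e$.

## 2. The elimination procedure

### 2.1. Systems

Fix $k\ge1$, a finite set $\Gamma$ of *labels*, and subsets $Y_e,Z_e\subseteq\Gamma$ for $e\le k$. A *system* $\Sigma$ on a frame consists of a $k$-board and sets $L_\gamma\subseteq W$ for $\gamma\in\Gamma$. A *solution* is a map $f:W\to\Gamma$ satisfying two conditions at every point $x$:

**(S1)** $x\in L_{f(x)}$.

**(S2)** For each $e$ with $x\in U_e$, we have $f(x)\in Z_e$ iff $x$ has an $R_e$-successor $v\in V_e$ with $f(v)\in Y_e$.

Let $\varphi(\bar p;\bar q)$ have modal depth at most $n$ and be written without boxes. We may assume that it contains a diamond. Let $\Diamond_{a_e}\psi_e$, for $e\le k$, be its subformulae beginning with a diamond. Given $F$, $\bar Q$ and $w$, define a system $\Sigma_\varphi$ on $F_{n,w}$ as follows.

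- The labels are the truth assignments to the subformulae of $\varphi$ that respect the Boolean connectives.
- $Y_e$ consists of the labels making $\psi_e$ true, and $Z_e$ of those making $\Diamond_{a_e}\psi_e$ true.
- $U_e=B_n(w)$ and $V_e=W$.
- $x\in L_\gamma$ iff $\gamma$ gives the parameters their values at $x$ and, in case $x=w$, makes $\varphi$ false.

**Lemma 2.1.** *The formula $\varphi$ fails to be valid at $w$ iff $\Sigma_\varphi$ is solvable. If $f$ is a solution, then the valuation $p\mapsto\{x:f(x)\text{ makes }p\text{ true}\}$ refutes $\varphi$ at $w$.*

*Proof.* Given a refuting valuation, label each point by the actual truth values there. This is a solution.

Conversely, let $f$ be a solution and take the stated valuation. By induction on a subformula $\psi$ of modal depth $j$, the truth value of $\psi$ at any $x\in B_{n-j}(w)$ is the one assigned by $f(x)$. The diamond step is (S2). By (S1), $\varphi$ is false at $w$. ∎

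### 2.2. Transformation rules

**I. Component rule.** For a component $C$ of the board, $\Sigma|C$ is obtained by replacing each $U_e$ with $U_e\cap C$ and each $L_\gamma$ with $L_\gamma\cup(W\setminus C)$. Its board is denoted by $\mathbf b|C$.

**II. Exclusion rule.** For $N\subseteq W$, the system $\Sigma^-(e,N)$ is obtained by

- removing $N\cap V_e$ from $L_\gamma$ for all $\gamma\in Y_e$;
- replacing $V_e$ with $V_e\setminus N$.

**III. Witness rule.** For $N\subseteq V_e$, the system $\Sigma^+(e,N)$ is obtained by

- removing $N$ from $L_\gamma$ for all $\gamma\notin Y_e$;
- removing $U_e\cap\Diamond_eN$ from $L_\gamma$ for all $\gamma\notin Z_e$;
- replacing $U_e$ with $U_e\setminus\Diamond_eN$.

**Lemma 2.2.**

1. *$\Sigma$ is solvable iff $\Sigma|C$ is solvable for every component $C$.*
2. *The solutions of $\Sigma^-(e,N)$ are the solutions of $\Sigma$ taking no value in $Y_e$ on $N\cap V_e$.*
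3. *The solutions of $\Sigma^+(e,N)$ are the solutions of $\Sigma$ mapping $N$ into $Y_e$.*

*Proof.* The conditions at a point involve only labels in its component. The system $\Sigma|C$ imposes exactly the conditions of $\Sigma$ at the points of $C$. Choosing a solution for each component and combining them gives (1).

In (2), the points deleted from $V_e$ cannot serve as witnesses in (S2). In (3), both sides of (S2) are true at the points deleted from $U_e$. ∎

### 2.3. The procedure

The rules will be applied only to very simple sets. A *query* is a tuple $(e;u_1,\dots,u_\ell)$ with $e\le k$ and $u_i\in W$. Its *target* is
$$O=R_e(u_1)\cap\dots\cap R_e(u_\ell).$$
In the hybrid language of [8], this is the value of a pure formula $\Diamond_e^{-1}\mathbf j_1\wedge\dots\wedge\Diamond_e^{-1}\mathbf j_\ell$.

Regard the sets of a system as unary predicates. Let $C_x$ be the first-order definable set of points at distance at most $d(k)$ from $x$. In an $(\ell,d)$-tame frame, it is the component of $x$.

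We define first-order sentences $\Psi_r(\Sigma)$ by recursion. The sentence $\Psi_0(\Sigma)$ says that the board has no edges, not even loops, and that
$$\forall x\bigvee_{\gamma\in\Gamma}\Big(L_\gamma(x)\wedge\bigwedge_{e:\ \gamma\in Z_e}\neg U_e(x)\Big).$$
The sentence $\Psi_{r+1}(\Sigma)$ is
$$\forall x\bigvee_{e\le k}\exists u_1\dots u_\ell\Big[\Psi_r\big((\Sigma|C_x)^-(e,O)\big)\ \vee\ \exists h\,\Big(V_e(h)\wedge\Psi_r\big((\Sigma|C_x)^+(e,\{h\})\big)\Big)\Big].$$
Here $O$ is the target of $(e;u_1,\dots,u_\ell)$. The definitions of the transformed sets are substituted for the predicates of $\Psi_r$, with bound variables renamed as needed.

The input of the procedure is a formula $\varphi$ of modal depth at most $n$, together with tameness bounds $(\ell,d)$ for radius $n$.

**Step 1.** Form $\Sigma_\varphi$. Its sets, and the relations of $F_{n,w}$, are first-order definable from $w$ and $\bar Q$.

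**Step 2.** Compute
$$g=2\cdot5^{d(1)},\qquad\kappa=g^\ell,\qquad\tau=k(\kappa+1)^\ell,\qquad r(k)=2\tau(4\tau+1)^{d(\tau)}.$$

**Step 3.** Return $\neg\Psi_{r(k)}(\Sigma_\varphi)$, with the definitions from Step 1 substituted and with $w$ free.

## 3. Some examples

**Example 3.1.** Suppose that for no $a$ are there points $u_1,\dots,u_{\ell+1},v_1,\dots,v_{\ell+1}$ such that $u_iR_av_i$ for all $i$, while $u_iR_av_j$ fails for all $i>j$. This is the chain condition of Pillay and Srour [18], applied to the complement of $R_a$.

Such a frame is $(\ell,d)$-tame with $d(k)=3k\ell$. Ladders are instances of the pattern. For spans, take every third edge of a shortest path. For each $e$, the $e$-edges among them form the pattern, so there are at most $\ell$ of them.

The criterion applies to $F_{n,w}$ for frames of bounded branching, since $B_n(w)$ has bounded size. It also applies for Euclidean frames, where $F_{n,w}$ has at most two different nonempty successor sets. Thus the known correspondence results mentioned in the Introduction fall under this one case.

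**Example 3.2.** Let $W$ be an $\ell$-dimensional vector space with a bilinear form, and let $uRv$ mean $\langle u,v\rangle\ne0$. The pattern of Example 3.1 would give an invertible triangular matrix $(\langle u_i,v_j\rangle)$ of size $\ell+1$, which is impossible. So these frames form a locally tame class.

**Example 3.3.** Consider the frames in which every point sees all but at most three points. They satisfy the criterion with $\ell=4$. They include the complements of all unions of paths and cycles. Connectivity of the complement is monadic second-order definable over this class, but it is not first-order definable. Hence Theorem A does not come from a collapse of monadic second-order logic.

**Example 3.4.** Undirected trees of height at most $m$, viewed as symmetric frames, form a locally tame class. Their paths have at most $2m$ edges, and a ladder of length three would contain a cycle. For $m\ge2$, they satisfy the criterion of Example 3.1 for no fixed $\ell$.

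**Example 3.5.** The class of linear orders is not locally tame, because of ladders. Neither is the class of partial orders of height three, since a root may lie below an arbitrarily long zigzag.

## 4. Correctness and completeness of the procedure

In Sections 4.1–4.3, we work in a fixed $(\ell,d)$-tame frame.

### 4.1. Rank and correctness

A query $(e;\bar u)$ with target $O$ has the following *outcomes* on a board:

- the *negative* outcome, which replaces $V_e$ with $V_e\setminus O$;
- for each $h\in O$, a *positive* outcome, which replaces $U_e$ with $U_e\setminus\Diamond_e\{h\}$.

**Definition 4.1.** A board has *rank at most $0$* if it has no edges. A board $\mathbf b$ has *rank at most $r+1$* if, for each component $C$, there is a query all of whose outcomes on $\mathbf b|C$ have rank at most $r$.

Shrinking the sets $U_e$ and $V_e$ does not increase the rank. This follows by induction: each new component lies in an old one, and the same query can be used.

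**Lemma 4.2.** *If $\Psi_r(\Sigma)$ holds, then $\Sigma$ is solvable. The converse holds if the board of $\Sigma$ has rank at most $r$.*

*Proof.* On a board without edges, (S2) says that $f(x)\notin Z_e$ for $x\in U_e$. This settles the case $r=0$. The inductive step for the first claim is Lemma 2.2.

For the second claim, let $\Sigma$ be solvable and of rank at most $r+1$. Given $x$, take a solution $f$ of $\Sigma|C_x$ and the query $(e;\bar u)$ provided by the definition of rank. If $f$ takes no value in $Y_e$ on $O\cap V_e$, then $f$ solves $(\Sigma|C_x)^-(e,O)$. Otherwise $f$ solves $(\Sigma|C_x)^+(e,\{h\})$ for some $h\in O\cap V_e$. In both cases the new board is an outcome of the query, so the induction hypothesis applies. ∎

It remains to bound the rank. We shall twice use the following consequence of tameness:

$(*)$ If all degrees of a $k$-board are at most $\delta$, then each component has at most $(\delta+1)^{d(k)}$ points.

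### 4.2. Guarded covers

Let $H_a$ be the bipartite graph on a left and a right copy of $W$, in which left $u$ is adjacent to right $v$ iff $uR_av$. A *block* is an induced subgraph of $H_a$. We write $(U,V)$ for the block with left side $U$ and right side $V$. Two blocks are *apart* if they share no vertex and no edge joins them.

An induced path in $H_a$ has at most $g=2\cdot5^{d(1)}$ vertices. Indeed, if the path is the block $(U,V)$, then the board $(a,U,V)$ has degrees at most $4$, and $U\cup V$ lies in one component. So $(*)$ applies.

**Lemma 4.3.** *Every block $H$ contains a family of blocks, called its* pieces, *such that:*

1. *each piece is connected and has an edge, and each edge of $H$ lies in a piece;*
2. *each piece has a* guard, *that is, a left vertex of $H$ adjacent to all right vertices of the piece;*
3. *the pieces can be coloured with $\kappa=g^\ell$ colours so that distinct pieces of the same colour are apart.*

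*Proof.* We show by induction on $\lambda$ that $g^\lambda$ colours suffice if the ladders in $H$ have length at most $\lambda$. Here the $u_i$ of a ladder are taken on the left and the $v_j$ on the right. If $\lambda=0$, there are no edges.

Let $\lambda\ge1$. We build a forest of nodes $(C,h)$, where $C$ is a connected block with an edge and $h$ is a vertex of $H$ with a neighbour in $C$. At level $0$, take each component $C$ of $H$ that has an edge, together with one of its left vertices $h$.

For a node $(C,h)$, let $N$ be the set of neighbours of $h$ in $C$. Let $C^\flat$ be the block consisting of $N$ and all vertices of $C$ on the same side as $h$. For each component $C'$ of $C-N$ that has an edge, choose $h'\in N$ with a neighbour in $C'$. This is possible because $C$ is connected and $N$ is nonempty. These pairs $(C',h')$ are the children of $(C,h)$.

Every edge of $C$ lies in $C^\flat$ or in the block of a child. The blocks $C$ on any one level are pairwise apart.

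Consider a branch $(C_0,h_0),(C_1,h_1),\dots$, with associated sets $N_0,N_1,\dots$. These sets are pairwise disjoint and $h_{i+1}\in N_i$. None of them contains $h_0$, which is isolated in $C_0-N_0$. For $j\ge i+2$ we have $h_j\in C_{j-1}\subseteq C_{i+1}$, so $h_j$ is not adjacent to $h_i$. Thus the $h_i$ form an induced path. Consequently there are at most $g$ levels, and every edge of $H$ lies in some $C^\flat$.

At level $0$, the block $C^\flat$ without its isolated vertices is a piece with guard $h$. One colour serves for all these pieces.

Now let $(C,h)$ have parent $(C^-,h^-)$. The vertex $h$ is adjacent to $h^-$ and to all of $N$, whereas $h^-$ has no neighbour in $C$. So every ladder in $C^\flat$ can be lengthened in $H$:

- if $h$ is a left vertex, add $(h,h^-)$ as a new first pair;
- if $h$ is a right vertex, add $(h^-,h)$ as a new last pair.

The induction hypothesis therefore covers $C^\flat$ by pieces with $g^{\lambda-1}$ colours. Use one palette for each level. The total number of colours is at most $1+(g-1)g^{\lambda-1}\le g^\lambda$. ∎

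### 4.3. Bounding the rank

**Theorem 4.4.** *In an $(\ell,d)$-tame frame, every $k$-board has rank at most $r(k)$.*

*Proof.* Read Definition 4.1 as a game. In each round an opponent restricts the board to a component, we put a query, and the opponent chooses an outcome. Call a round *proper* if the chosen component has an edge. It suffices to give a strategy under which there are at most $r(k)$ proper rounds.

*Cells.* We maintain a family of *live cells*. Each cell has an index $e$ and is a connected block of $H_{a_e}$ with an edge. It carries a list of guards $u_1,\dots,u_m$ and a list of $m$ colours. Its *type* consists of its index and its list of colours.

Initially, the live cells of index $e$ are the pieces of $(U_e,V_e)$, each with its guard and colour.

To *open* a live cell $D$, we put the query $(e;u_1,\dots,u_m)$, padded by repetition to length $\ell$. The cell then ceases to be live. If the outcome is positive, with point $h$, delete from $D$ the left vertices adjacent to $h$. The pieces of the remaining block become live, as the *children* of $D$. Each child appends its own guard and colour to the lists of $D$. Cells created separately are regarded as distinct, even if they are equal as blocks.

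Three facts hold throughout the play.

(a) *Every $e$-edge of the current board lies in a live cell of index $e$.* The right side of a cell is contained in the target of its query. So a negative outcome removes from the board all $e$-edges in the opened cell. After a positive outcome, the surviving ones lie in its children.

(b) *All lists have length at most $\ell$.* Let a cell have guards $u_1,\dots,u_m$. Let $h_1,\dots,h_{m-1}$ be the points returned when its ancestors were opened, and let $h_m$ be any of its right vertices. If $i\le j$, then $u_iR_eh_j$, by the definition of targets and guards. If $i>j$, then $u_i$ was chosen from a block from which the neighbours of $h_j$ had been deleted. So these points form a ladder, and $m\le\ell$. In particular, our queries are legal and there are at most $\tau$ types.

(c) *Distinct cells of the same type, whether live or not, are apart.* Consider the first generation at which their lines of descent differ. There we find two distinct pieces of the same colour from one application of Lemma 4.3. It follows that each point of $W$ has a copy in at most $2\tau$ cells.

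*The strategy.* The order of opening is depth-first, as in the usual bound on tree-depth in terms of path length. Say that two cells *touch* if some point of $W$ has a copy in both.

Consider a proper round $i$, just after the opponent's restriction. All edges of the board lie in one component. Hence the live cells that contain an edge of the board of their own index all lie in one connected component $\mathcal R_i$ of the touching graph on live cells. We open a cell $D_i\in\mathcal R_i$. If $i>1$, we require it to touch $D_{i-1}$.

Such a cell exists. If $\mathcal R_i$ contains a child of $D_{i-1}$, take that child. Otherwise, use (a) to take a cell of $\mathcal R_i$ containing a current edge of its own index. This cell was live in round $i-1$, and the edge was present then. So the cell belongs to $\mathcal R_{i-1}$. Follow a shortest path in $\mathcal R_{i-1}$ from it to $D_{i-1}$. All cells on this path before $D_{i-1}$ are still live and therefore belong to $\mathcal R_i$. The last of them touches $D_{i-1}$.

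*The length of the play.* Suppose there are $\rho$ proper rounds. The cells $D_1,\dots,D_\rho$ are distinct. For $i<\rho$, choose a point $x_i$ with copies in $D_i$ and $D_{i+1}$. In each $D_i$, choose a nonempty induced path $P_i$ containing copies of $x_{i-1}$ and $x_i$, where these are defined. A shortest path will do.

For each type, form the block on the union of the paths $P_i$ whose cells have that type. By (c), this block has no edges other than those of the paths. These blocks, padded with empty ones, constitute a $\tau$-board.

A point has two copies, and each copy has at most two neighbours in each of these blocks. So all degrees of this board are at most $4\tau$. The points with a copy in some $P_i$ lie in one component, and by (c) there are at least $\rho/(2\tau)$ of them. Now $(*)$ gives
$$\rho\le2\tau(4\tau+1)^{d(\tau)}=r(k).\qquad∎$$

Together with Lemma 4.2, this yields the following.

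**Corollary 4.5.** *On an $(\ell,d)$-tame frame, a system $\Sigma$ with a $k$-board is solvable iff $\Psi_{r(k)}(\Sigma)$ holds.*

### 4.4. Classes that are not locally tame

**Lemma 4.6.** *Suppose that $\mathcal K$ is not locally tame. Then there are a test formula $\theta(p;\bar q)$ and a countable set $\Delta$ of formulae, in $\bar q$ and new letters $c,p_1,p_2,\dots$, such that:*

1. *for each finite $\Delta_0\subseteq\Delta$, there is a model on a frame of $\mathcal K$ in which $\Delta_0$ is globally true, $c$ denotes a singleton $\{w\}$, and $\theta$ is valid at $w$ for the given values of $\bar q$;*
2. *in every model in which $\Delta$ is globally true, the value $P=\bigcup_jP_j$ refutes $\theta$ at every point satisfying $c$.*

*Proof.* Fix an $n$ for which no tameness bounds exist. Since there are finitely many modal indices, one of two cases occurs.

*Case 1: for some $a$, the frames $F_{n,w}$ have arbitrarily long $R_a$-ladders.* Let $\theta$ be the corresponding formula $\mathsf{Lad}$. Let $\Delta$ consist of
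$$c\to\Diamond^{\le n}\big(s\wedge\Diamond_a(q_0\wedge p_2)\big)$$
and, for all $j\ge1$,
$$s\wedge\Diamond_ap_j\to\Diamond_a(q_0\wedge p_{j+1})\wedge\Diamond_a(q_1\wedge p_{j+1}).$$
For $P=\bigcup_jP_j$, the latter formulae make the antecedent of $\theta$ true. The former makes its consequent false wherever $c$ holds. This proves (2).

For (1), take a ladder of length $m$ in some $F_{n,w}$. Its points $u_i$ lie in $B_n(w)$. Put
$$S=\{u_1,\dots,u_m\},\quad Q_0=\{v_j:j\text{ even}\},\quad Q_1=\{v_j:j\text{ odd}\},\quad P_j=\{v_i:i\le j\}.$$
With $c$ true only at $w$, any given finite part of $\Delta$ is globally true once $m$ is large enough.

To see that $\theta$ is valid at $w$, let $P$ falsify its consequent. Then there is a largest $j$ with $v_j\in P$. The point $u_j$ has exactly one $R_a$-successor in $P\cap(Q_0\cup Q_1)$. So the antecedent is false too.

*Case 2: for some list $a_1,\dots,a_k$, the boards with these indices on the frames $F_{n,w}$ have unbounded finite distances.* Let $\theta$ be the corresponding formula $\mathsf{Ind}$. Let $\Delta$ consist of $q_0\to p_1$ and, for all $j$ and $e$,
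$$p_j\to\neg q_1,\qquad s_e\wedge p_j\to\Box_e(t_e\to p_{j+1}),\qquad s_e\wedge\Diamond_e(t_e\wedge p_j)\to p_{j+1}.$$
Then $\bigcup_jP_j$ contains $Q_0$, avoids $Q_1$, and makes $\iota$ globally true. This proves (2).

For (1), take such a board and points $x,y$ at a large finite distance. We may assume that $U_e\subseteq B_n(w)$ for all $e$. Put $S_e=U_e$, $T_e=V_e$, $Q_0=\{x\}$ and $Q_1=\{y\}$. Let $P_j$ be the set of points at distance at most $j$ from $x$. If the distance is large enough, the given finite part of $\Delta$ is globally true.

Both $x$ and $y$ lie in $B_{n+1}(w)$, and every union of components containing $x$ contains $y$. So $\theta$ is valid at $w$. ∎

*Proof of Theorem A.* Condition (3) implies (1) by Lemma 2.1 and Corollary 4.5, and Section 2.3 computes the equivalent. Clearly (1) implies (2).

Suppose that (2) holds and (3) fails. Take $\theta$ and $\Delta$ from Lemma 4.6, and let $\alpha$ be a local equivalent of $\theta$ over $\mathcal K$. Exhaust $\Delta$ by an increasing sequence of finite sets, and form a nonprincipal ultraproduct of the pointed models given by Lemma 4.6(1). Its frame lies in $\mathcal K$, and $\Delta$ is globally true in it. Its distinguished point satisfies $c$ and $\alpha$, so $\theta$ is valid there. This contradicts Lemma 4.6(2). ∎

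## 5. Canonicity results

### 5.1. A hereditary converse of Fine's theorem

**Lemma 5.1.** *If the class of $\Lambda$-frames is locally tame, then the frames of every extension of $\Lambda$ form an elementary class.*

*Proof.* Let $\mathcal T$ be the class of all frames satisfying, for every radius, the tameness bounds of the $\Lambda$-frames. It is elementary by Lemma 1.4. By Theorem A, each theorem $\varphi$ of the extension has a local equivalent $\alpha_\varphi$ over $\mathcal T$, with its constants read as parameters. The required class is axiomatized by the axioms of $\mathcal T$ and the sentences $\forall x\,\alpha_\varphi(x)$. ∎

*Proof of Theorem B.* The implication from (1) to (2) is standard. That from (3) to (4) is Lemma 5.1, and that from (4) to (1) is Fine's theorem.

Assume (2). Then every extension is Kripke complete. Suppose that the class of $\Lambda$-frames is not locally tame, and take $\theta$ and $\Delta$ from Lemma 4.6. Regard $c$ and $\bar q$ as constants, and let $\Lambda'$ be the extension of $\Lambda$ by the axiom $c\to\theta$.

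The frames in Lemma 4.6(1), with their values of the constants, validate $\Lambda'$. Hence
$$\{c\}\cup\{\Box^{\le j}\delta:\delta\in\Delta,\ j\in\mathbb N\}$$
is $\Lambda'$-consistent. By strong completeness, it holds at a point of a model on a $\Lambda'$-frame. In the submodel generated by that point, $\Delta$ is globally true and the frame still validates $c\to\theta$. This contradicts Lemma 4.6(2). So (3) holds. ∎

### 5.2. Systems on descriptive frames

A descriptive frame is a Stone space whose clopen sets are the admissible sets. Its relations are closed in $W^2$, so images and preimages of closed sets are closed.

In this subsection, fix a descriptive frame with underlying Kripke frame $F$, a point $w$ and a radius $n$. Assume that $F_{n,w}$ is $(\ell,d)$-tame, and put $B=B_n(w)$. This set is closed. Systems and ranks refer to $F_{n,w}$.

Call a board *closed* if each $U_e$ is a closed subset of $B$ and each $V_e$ is admissible. Its adjacency relation is then closed. Since its span is finite, the relation of lying in the same component is closed too. In particular, its components are closed.

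The next lemma takes the place of the version of Ackermann's lemma for descriptive frames in [8]. It needs no assumption on polarity.

**Lemma 5.2.** *Let $\Sigma$ have a closed board and open sets $L_\gamma$. Let $E$ be closed and $\Gamma_0\subseteq\Gamma$. If some solution maps $E$ into $\Gamma_0$, then some solution maps an admissible superset of $E$ into $\Gamma_0$.*

*Proof.* Let $f$ be the given solution. Write $\Sigma_N$ for the system obtained by removing $N$ from every $L_\gamma$ with $\gamma\notin\Gamma_0$. Suppose that $\Sigma_N$ is unsolvable for every admissible $N\supseteq E$.

Expand $F$ to a structure $M$ with predicates for $B$, for the sets of $\Sigma$ and for all admissible sets. For a new predicate $N$, let $\Psi(N)$ be the sentence of Corollary 4.5 for $\Sigma_N$, with the relations restricted to pairs starting in $B$. The theory
$$\mathrm{Th}(M)\cup\{\neg\Psi(N)\}\cup\{N\subseteq A:A\text{ admissible},\ E\subseteq A\}$$
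is finitely satisfiable, by interpreting $N$ as a finite intersection of such sets $A$. Let $M^*$ be an $\omega$-saturated model of it. We mark interpretations in $M^*$ with a star.

As in [10], each $x\in M^*$ determines a unique point $\pi(x)\in W$ such that $x\in A^*$ iff $\pi(x)\in A$, for all admissible $A$.

The map $\pi$ is a bounded morphism. If $xR_a^*v$, then $\pi(x)\in\Diamond_aA$ for every admissible $A$ containing $\pi(v)$. So $\pi(x)R_a\pi(v)$ by tightness. Conversely, if $\pi(x)R_av'$, then $x$ has an $R_a^*$-successor in $A^*$ for every admissible $A$ containing $v'$. Saturation gives a successor $v$ with $\pi(v)=v'$.

Since $U_e$ and $E$ are intersections of admissible sets, $\pi$ maps $U_e^*$ into $U_e$ and $N^*$ into $E$. Since $L_\gamma$ is a union of admissible sets, $\pi(x)\in L_\gamma$ implies $x\in L_\gamma^*$. Finally, $V_e^*=\pi^{-1}[V_e]$. It follows that $f\circ\pi$ solves $\Sigma_N$ in $M^*$.

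The restricted frame of $M^*$ is $(\ell,d)$-tame by Lemma 1.4. So Corollary 4.5 gives $M^*\models\Psi(N)$, a contradiction. ∎

A closed board is *separating* if any two points in different components are separated by an admissible union of components. It is *good* if it is separating and remains so whenever its sets are intersected with admissible sets. A system is *good* if its board is good and its sets $L_\gamma$ are open.

The exclusion and witness rules preserve goodness when $N$ is admissible. Indeed, they intersect the sets of the board with admissible sets and remove closed sets from the $L_\gamma$.

The component rule also preserves goodness. The sets $L_\gamma\cup(W\setminus C)$ are open. Let $\mathbf b'$ and $\mathbf b''$ come from $\mathbf b$ and $\mathbf b|C$, respectively, by the same admissible intersections. The components of $\mathbf b''$ are those of $\mathbf b'$ inside $C$, together with the singletons outside $C$. Two points of $C$ are separated as in $\mathbf b'$. A point $x\notin C$ is separated from any other point $y$ by an admissible neighbourhood of $x$ avoiding $C\cup\{y\}$.

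Call a solution *admissible* if the preimage of each label is admissible.

**Theorem 5.3.** *Every solvable good system has an admissible solution.*

*Proof.* We use induction on the rank, which is finite by Theorem 4.4. At rank $0$, the open sets
$$L_\gamma\setminus\bigcup\{U_e:\gamma\in Z_e\}$$
cover $W$. A finite admissible partition refining this cover gives an admissible solution.

Let the rank be at most $r+1$. Fix a component $C$, a solution $f$ of $\Sigma|C$, and a query $(e;\bar u)$ as in Definition 4.1. Its target $O$ is closed. There are two cases.

- Suppose $f$ takes no value in $Y_e$ on $O\cap V_e$. By Lemma 5.2, $(\Sigma|C)^-(e,N)$ is solvable for some admissible $N\supseteq O\cap V_e$.
- Suppose $f(h)\in Y_e$ for some $h\in O\cap V_e$. By Lemma 5.2, $(\Sigma|C)^+(e,N)$ is solvable for some admissible $N$ with $h\in N\subseteq V_e$.

In either case the new system is good. Its board is obtained by shrinking an outcome of the query, so it has rank at most $r$. By the induction hypothesis and Lemma 2.2, $\Sigma|C$ has an admissible solution $f_C$.

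The set of points at which $f_C$ violates (S1) or (S2) for $\Sigma$ is closed and disjoint from $C$. By separation and compactness, some admissible union of components $N_C\supseteq C$ avoids it. Finitely many of the sets $N_C$ cover $W$. Make them disjoint by taking differences, and use the corresponding $f_C$ on each part. The parts are admissible unions of components, so the result is an admissible solution of $\Sigma$. ∎

### 5.3. Local d-persistence

Theorem C is contained in the following statement.

**Theorem 5.4.** *Let $\Lambda$ be Kripke complete, with a locally tame class of frames. Suppose that one of the following holds:*

- (a) *$\Lambda$ is locally tabular;*
- (b) *$\Lambda$ is unimodal and contains $\mathbf{K4}$;*
- (c) *$\Lambda$ is reversive and pretransitive;*
- (d) *all formulae $\mathsf{Ind}$ are locally d-persistent over $\Lambda$.*

*Then every formula with parameters is locally d-persistent over $\Lambda$, and every extension of $\Lambda$ is canonical.*

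*Proof.* By Lemma 5.1 and Fine's theorem, $\Lambda$ is canonical. So the tameness bounds hold in the underlying frame of every descriptive $\Lambda$-frame. Fix such a frame and a point $w$.

It suffices to show, for all sufficiently large $n$, that every board
$$\mathbf b=(a_e,\ B_n(w)\cap A_e,\ V_e)_{e\le k},\qquad A_e,V_e\text{ admissible},$$
is separating. For then $\Sigma_\varphi$, formed with a large $n$ and admissible parameters, is good. If $\varphi$ is not valid at $w$, Theorem 5.3 and Lemma 2.1 give an admissible refuting valuation. Reading constants as parameters, we also obtain canonicity of all extensions.

So let $x$ and $y$ lie in different components of $\mathbf b$. Let $m$ bound the spans of $k$-boards at radius $n$ in all $\Lambda$-frames.

(a) Let $S$ be the reflexive closure of the adjacency relation of $\mathbf b$. The sets $S^j(x)$ are closed. Choose an admissible $N_m\supseteq S^m(x)$ omitting $y$. Given an admissible $N_{j+1}\supseteq S^{j+1}(x)$, the set $\{z:S(z)\subseteq N_{j+1}\}$ is open and contains $S^j(x)$. It therefore contains an admissible $N_j\supseteq S^j(x)$. This defines $N_m,\dots,N_0$, with $x\in N_0$.

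The sets $A_e$, $V_e$ and $N_j$ generate a finite subalgebra. Let $\pi$ be the associated bounded morphism onto a finite $\Lambda$-frame. The generators are unions of fibres of $\pi$, and $\pi[B_n(w)]=B_n(\pi(w))$. So the edges of the board
$$(a_e,\ B_n(\pi(w))\cap\pi[A_e],\ \pi[V_e])_e$$
are exactly the images of the edges of $\mathbf b$.

By the choice of the $N_j$, the distance from $\pi(x)$ to $\pi(y)$ in this board exceeds $m$. Hence these points lie in different components. The preimage of the component of $\pi(x)$ is an admissible union of components of $\mathbf b$ separating $x$ from $y$.

(b) Let $x_0,\dots,x_{2j}$ represent a strictly ascending chain of clusters in a transitive frame $F$. The points $u_i=x_{2i-1}$ and $v_i=x_{2i}$ form a ladder of length $j$ in $F_{1,x_0}$. So chains of clusters have bounded length in $\Lambda$-frames. By completeness and Segerberg's theorem, case (a) applies.

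(c) Take $n$ at least as large as the index of pretransitivity. Then every $B_n(z)$ is the whole connected component of $z$ in the frame. If $x\notin B_n(w)$, use an admissible neighbourhood of $x$ avoiding $B_n(w)\cup\{y\}$.

Otherwise consider $\mathbf b'=(a_e,A_e,V_e)_e$ as a board on the whole frame. Each of its components lies in some $B_n(z)$. So its span is at most $m$ and its components are closed. The component of $x$ is the same in $\mathbf b'$ as in $\mathbf b$.

Choose an admissible neighbourhood $N$ of $x$ avoiding the $\mathbf b'$-component of $y$. The set of points within $\mathbf b'$-distance $m$ of $N$ is admissible, because both the diamonds and their inverses preserve admissibility. It is a union of components of $\mathbf b'$, hence of $\mathbf b$. It contains $x$ and omits $y$.

(d) If one of $x,y$ lies outside $B_{n+1}(w)$, use an admissible neighbourhood of it avoiding $B_{n+1}(w)$ and the other point.

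Otherwise choose admissible sets $Q_0\ni x$ and $Q_1\ni y$ such that no component meets both. This is possible because lying in the same component is a closed relation. With $S_e=A_e$ and $T_e=V_e$, the union of the components meeting $Q_0$ refutes $\mathsf{Ind}$ at $w$. By assumption, some admissible set also refutes it. That set is a union of components which contains $x$ and omits $y$. ∎

### 5.4. Locally tabular reversive logics

*Proof of Theorem D.* Let $\Lambda$ be locally tabular and reversive, and let $\sigma(j)$ be the size of its free algebra on $j$ generators. In any $\Lambda$-frame, $j$ sets generate at most $\sigma(j)$ sets under the Boolean operations, the diamonds and their inverses.

Given a $k$-board and a point $x$, let $P_j$ be the set of points at distance at most $j$ from $x$. Then $P_0=\{x\}$ and
$$P_{j+1}=P_j\cup\bigcup_e\Big(\big(U_e\cap\Diamond_e(V_e\cap P_j)\big)\cup\big(V_e\cap\Diamond_e^{-1}(U_e\cap P_j)\big)\Big).$$
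All these sets are generated by $2k+1$ sets, so the span is at most $\sigma(2k+1)$.

Given an $R_a$-ladder of length $m$, define $S$, $Q_0$, $Q_1$ and $P_j$ as in Case 1 of Lemma 4.6. Then $P_m=Q_0\cup Q_1$. For $1\le j<m$, the point $u_i$ has an $R_a$-successor in $Q_{j\bmod2}\cap P_{j+1}$ iff $i\le j$. Therefore
$$P_j=P_{j+1}\setminus\Diamond_a^{-1}\big(S\setminus\Diamond_a(Q_{j\bmod2}\cap P_{j+1})\big).$$
So three sets generate $m$ distinct sets, and $m\le\sigma(3)$.

Thus the class of $\Lambda$-frames is locally tame. Theorem A supplies the local equivalents, and Lemma 5.1 shows that the class is elementary. A locally tabular logic has the finite model property, so $\Lambda$ is Kripke complete. By Fine's theorem it is canonical. ∎

## 6. Concluding remarks and further work

Theorem A identifies the first-order frame theories over which elimination with parameters always succeeds, and a single procedure covers all of them. We leave four matters open.

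**Parameters.** The positive results apply in particular to ordinary modal formulae. The necessity of tameness was proved using parameters in Theorem A and constants in Theorem B. We do not know whether hereditary canonicity implies hereditary elementarity when new constants are forbidden.

**Completeness of extensions.** We do not know whether the alternatives (a)–(d) can be omitted from Theorem 5.4. By case (d), this depends only on the local d-persistence of the formulae $\mathsf{Ind}$.

**Size of the equivalents.** The bound $r(k)$ is very large, and no attempt has been made to optimize it. An implementation should run SQEMA first and use the present rules only on the variables that remain.

**Polyadic languages.** The covering lemma is about binary relations. The corresponding boundary for polyadic modalities remains to be found.
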